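# Multi-Objective Reinforcement Learning: Convexity by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Herman & Yu (2023) showed that the value vectors of stationary policies in a discounted multi-objective problem form a convex set, so that linear scalarization reaches the whole Pareto front. The simplest earlier proof we know passes through occupation measures, their flow equations and a uniqueness argument for those equations. In this paper, we prove the theorem with one conditional distribution and one telescoping sum. The only property of value functions we use is the Bellman equation of a single policy. No ergodicity or full-support assumption is needed. The argument also applies to some parametric policy classes whose occupation measures do not form a convex set.

## 1 INTRODUCTION

In multi-objective reinforcement learning (MORL), each policy earns a vector of returns, and the shape of the set of these vectors determines which trade-offs linear scalarization (LS) can find. The central theorem of Lu et al. (2023, Prop 3) states that this set is convex even when only stationary policies are allowed. They give two proofs. The first combines first-passage formulas, Farkas' lemma and a path-following argument. The second cites the convexity of the set of occupation measures (Kallenberg, 1983; Altman, 1999). That result is the theorem itself for indicator rewards, so it contains the whole difficulty. Its classical proof builds a stationary policy and verifies, through a linear system, that this policy visits every state with the right frequency.[^1]

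We show that this verification can be dropped. After fixing notation, we take the same stationary policy and evaluate its Bellman equation along the trajectory it is meant to imitate. The resulting sum telescopes to the theorem (complete proofs are in Appx B). We then recover the consequence for LS and apply the argument to a policy class for which the classical intermediate claim is false. The policy is classical, and the telescoping sum is the one behind the performance difference lemma (Kakade & Langford, 2002). Our contribution is to observe that the two together are the entire proof.

[^1]: Earlier work is reviewed in Appx A. Appx C writes out the classical proof for comparison.

## 2 MULTI-OBJECTIVE RL PROBLEM

We use the setting of Lu et al. (2023). A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$ and a discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ earns $R(a,s)\in\mathbb R^d$, and the next state is drawn from $P(a,s)$. A stationary policy $\pi\in\Pi$ draws its action in state $s$ from a distribution $\pi(s)$, with entries $\pi(a,s)$. For an initial distribution $\mu$, put

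$$V^\pi(s):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(a_t,s_t)\,\Big|\,s_0=s\Big],\qquad V^\pi_\mu:=\mathbb E_{s_0\sim\mu}V^\pi(s_0).\tag{1}$$

The ranges of interest are $\mathbb V(s)=\{V^\pi(s)\mid\pi\in\Pi\}$ and $\mathbb V_\mu=\{V^\pi_\mu\mid\pi\in\Pi\}$. Splitting off the term $t=0$ in (1) gives the Bellman equation

$$\mathbb E_{a\sim\pi(s),\ s'\sim P(a,s)}\big[R(a,s)+\gamma V^\pi(s')-V^\pi(s)\big]=\mathbf 0\quad\text{for all }s\in\mathcal S.\tag{2}$$

We call the bracketed expression the *residual* of the transition $(s,a,s')$.

**Definition 1 (Pareto efficiency)** *Write $\mathbf u\succeq\mathbf v$ and $\mathbf u\succ\mathbf v$ for weak and strict inequality in every entry. A point $\mathbf v$ of $\mathcal C\subseteq\mathbb R^d$ is **Pareto efficient (PE)** in $\mathcal C$ if no other $\mathbf u\in\mathcal C$ satisfies $\mathbf u\succeq\mathbf v$.*

## 3 CONVEXITY AND LINEAR SCALARIZATION

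An agent can earn any average of two value vectors by tossing a coin once and following the selected policy forever. This agent is not stationary, because it remembers the coin. In this section, we remove that memory, starting with a small example.

**Example 1** *Let $\gamma=1/2$ and start in state 1. There, action "stay" earns $(1,0)$ and remains in state 1, while action "go" earns $(0,1)$ and moves to an absorbing state with zero reward. The stationary policy that goes with probability $p$ has value $\frac{2}{1+p}(1-p,\,p)$.*

### 3.1 CONVEXITY OF THE VALUE RANGES

In Ex 1, a fair coin between $p=0$ and $p=1$ earns $(1,\frac12)$. Averaging the policies misses this point, since $p=\frac12$ earns $(\frac23,\frac23)$.

Instead, observe the coin-tossing agent at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. It is staying in state 1 with probability $\frac12$ and leaving it with probability $\frac14$. Given that it is in state 1, it therefore goes with probability $\frac13$, and $p=\frac13$ earns exactly $(1,\frac12)$. This recipe works in every MDP:

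**Proposition 1 (Lu et al., 2023, Prop 3)** *The sets $\mathbb V_\mu$ and $\mathbb V(s)$ are convex for every initial distribution $\mu$ and every state $s$.*

The proof lets $\pi(s)$ be the law of the agent's action at time $T$, given that its state is then $s$. The observed transition is thus distributed as one step of $\pi$, so its residual has mean zero by (2). But averaging over $T$ amounts to taking a discounted sum, and the discounted sum of residuals telescopes to the agent's return minus $V^\pi(s_0)$. Hence $\pi$ earns what the agent earns.

**Remark 1** *No other choice of policy works in general. If the $R(a,s)$ are the distinct unit vectors of $\mathbb R^{|\mathcal A||\mathcal S|}$, then $1-\gamma$ times the agent's expected return is the joint law of $(a_T,s_T)$. Matching it forces the conditional law in every visited state. What can be simplified is the verification.*

**Remark 2** *The proof uses only the initial distribution and the transition law of the observed trajectory, so it also replaces any history-dependent agent by a stationary policy of equal value. With a regular conditional distribution, it applies to standard Borel state and action spaces with bounded measurable rewards. These conclusions are known (see Laroche et al., 2022).*

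**LS reaches the whole Pareto front.** The usual separation argument now gives the consequence drawn by Lu et al. A point mass $\mu$ covers the case of a single initial state.

**Proposition 2 (Lu et al., 2023, Prop 4)** *If $V^\pi_\mu$ maximizes $\mathbf w^\top\mathbf u$ over $\mathbf u\in\mathbb V_\mu$ for some $\mathbf w\succ\mathbf 0$, then it is PE in $\mathbb V_\mu$. If it is PE in $\mathbb V_\mu$, then it is such a maximizer for some nonzero $\mathbf w\succeq\mathbf 0$.*

### 3.2 CONVEX VALUES WITHOUT CONVEX OCCUPATION MEASURES

The telescoping sum only needs the observed residual to have mean zero. This can hold even when no available policy reproduces the agent's visit frequencies. Given features $\phi(a,s)\in\mathbb R^k$, consider the log-linear policies $\pi_\theta(a,s)\propto\exp(\theta^\top\phi(a,s))$ with $\theta\in\mathbb R^k$. Write $Q^\pi(a,s)=R(a,s)+\gamma\,\mathbb E_{s'\sim P(a,s)}V^\pi(s')$.

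**Proposition 3** *Suppose that for each $\theta$ there are $W_\theta\in\mathbb R^{d\times k}$ and $b_\theta:\mathcal S\to\mathbb R^d$ with $Q^{\pi_\theta}(a,s)=W_\theta\phi(a,s)+b_\theta(s)$ for all $a,s$. Then $\{V^{\pi_\theta}_\mu\mid\theta\in\mathbb R^k\}$ is convex.*

Appx C gives an instance of Prop 3 whose occupation measures form a non-convex set. Prop 3 is not needed for Props 1 and 2.

## 4 DISCUSSION

This paper derived the convexity theorem of Lu et al. directly from the Bellman equation. The classical proof is already short, and we keep its choice of policy. The saving is that the visit frequencies of this policy are never determined, so no linear system is set up and no uniqueness argument is needed. As a result, the same sum handles log-linear policies with linear action values, where those frequencies cannot always be matched.

## A RELATED WORK

Removing a policy's memory by conditioning its action on the current state goes back to Derman & Strauch (1966). The stationary, discounted version is standard in the theory of occupation measures (Kallenberg, 1983; Borkar, 1988; Puterman, 1994, Sec 6.9; Altman, 1999), and Syed et al. (2008) use it to convert mixed policies. Laroche et al. (2022) treat general spaces, and Gyöngy (1986) gives a related construction for diffusions. Reading the discount as a geometric time is also standard. In MORL, Li et al. (2024) describe the value range as a polytope, and the recent account of Grand-Clément (2026) obtains it from the polytope of flow constraints.

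The telescoping identity is the performance difference lemma (Kakade & Langford, 2002), which we derive in the line where it is used. The closest uses we know are in imitation learning, where a learner's action values are evaluated on an expert's trajectories (Swamy et al., 2021; Moulin et al., 2025). Moulin et al. state the lemma for history-dependent experts, and Prop 1 follows quickly from their version once the classical policy is inserted. We have not seen the convexity theorem proved this way.

The ideas behind Prop 3 come from the same literature. Moulin et al. study log-linear policies with linear action values. Nachum & Yang (2021, Thm 3) show that, under linear models, log-linear behavioural cloning can match an expert's performance without representing the expert's policy.

## B PROOFS

**Proposition 1 (restated)** *The sets $\mathbb V_\mu$ and $\mathbb V(s)$ are convex.*

*Proof:* Let $\mathbf v=(1-\lambda)V^{\pi_0}_\mu+\lambda V^{\pi_1}_\mu$ with $\pi_0,\pi_1\in\Pi$ and $\lambda\in[0,1]$. Draw $s_0\sim\mu$, independently select $\pi_1$ with probability $\lambda$ and $\pi_0$ otherwise, and follow the selected policy forever. The trajectory $(s_t,a_t)_{t\ge0}$ has expected discounted return $\mathbf v$. Let $T$ be independent of it, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Define $\pi\in\Pi$ by

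$$\pi(a,s):=\Pr(a_T=a\mid s_T=s),\tag{3}$$

with $\pi(s)$ arbitrary if $\Pr(s_T=s)=0$. Put $\delta_t:=R(a_t,s_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)$.

Given $s_T$, the action $a_T$ has law $\pi(s_T)$. Given both, $s_{T+1}$ has law $P(a_T,s_T)$, because this holds at each fixed time and $T$ is independent of the trajectory. So (2) gives $\mathbb E\,\delta_T=\mathbf 0$. Since $R$ and $V^\pi$ are bounded, we may average over $T$ and telescope:

$$\mathbf 0=\frac{\mathbb E\,\delta_T}{1-\gamma}=\mathbb E\sum_{t\ge0}\gamma^t\delta_t=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(a_t,s_t)-V^\pi(s_0)\Big]=\mathbf v-V^\pi_\mu.\tag{4}$$

Thus $\mathbf v\in\mathbb V_\mu$. Taking $\mu$ to be the point mass at $s$ gives the claim for $\mathbb V(s)$. ∎

**Proposition 2 (restated)** *In $\mathbb V_\mu$, every maximizer for a weight $\mathbf w\succ\mathbf 0$ is PE, and every PE point is a maximizer for some nonzero $\mathbf w\succeq\mathbf 0$.*

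*Proof:* If $\mathbf w\succ\mathbf 0$, $\mathbf u\succeq\mathbf v$ and $\mathbf u\ne\mathbf v$, then $\mathbf w^\top\mathbf u>\mathbf w^\top\mathbf v$. This proves the first claim.

For the second, we use the separating hyperplane theorem: for disjoint nonempty convex sets $\mathcal C,\mathcal D\subseteq\mathbb R^d$, some $\mathbf w\neq\mathbf 0$ satisfies $\mathbf w^\top\mathbf u\le\mathbf w^\top\mathbf y$ for all $\mathbf u\in\mathcal C$ and $\mathbf y\in\mathcal D$. If $\mathbf v$ is PE, Prop 1 lets us take $\mathcal C=\mathbb V_\mu$ and $\mathcal D=\{\mathbf y\mid\mathbf y\succ\mathbf v\}$. Sending one entry of $\mathbf y$ at a time to $+\infty$ shows $\mathbf w\succeq\mathbf 0$. Sending $\mathbf y\to\mathbf v$ shows that $\mathbf v$ is a maximizer. ∎

**Proposition 3 (restated)** *If $Q^{\pi_\theta}(a,s)=W_\theta\phi(a,s)+b_\theta(s)$ for every $\theta$, then $\{V^{\pi_\theta}_\mu\mid\theta\in\mathbb R^k\}$ is convex.*

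*Proof:* Construct $\mathbf v$, the trajectory and $T$ as in the proof of Prop 1, starting from two log-linear policies. In place of (3), we choose a maximizer of $L(\theta)=\mathbb E\log\pi_\theta(a_T,s_T)$.

To see that one exists, let $\mathcal S_+=\{s\mid\Pr(s_T=s)>0\}$. Log-linear policies give every action positive probability. So for some $c>0$, we have $\Pr(a_T=a,s_T=s)\ge c$ on $\mathcal A\times\mathcal S_+$. Now $L$ is a continuous function of the vector $z$ with entries

$$z_{a,a',s}=\theta^\top\big(\phi(a,s)-\phi(a',s)\big),\qquad a,a'\in\mathcal A,\ s\in\mathcal S_+,$$

and $z$ ranges over a finite-dimensional linear space. Since $\log\pi_\theta(a,s)\le\min(0,z_{a,a',s})$ and $z_{a,a',s}=-z_{a',a,s}$, we get $L\le-c\|z\|_\infty$. Hence the maximum is attained at some $\theta$.

Let $\pi=\pi_\theta$ and define $\delta_t$ as before. By (2), $V^\pi(s)=\sum_a\pi(a,s)Q^\pi(a,s)$. Therefore

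$$\mathbb E\,\delta_T=\mathbb E\big[Q^\pi(a_T,s_T)-V^\pi(s_T)\big]=W_\theta\,\mathbb E\Big[\phi(a_T,s_T)-\sum_a\pi(a,s_T)\phi(a,s_T)\Big]=W_\theta\nabla L(\theta)=\mathbf 0.$$

Eq (4) then gives $V^\pi_\mu=\mathbf v$. ∎

## C THE RELATIONSHIP TO THE PROOF BY OCCUPATION MEASURES

When its citation is unpacked, the classical proof of Prop 1 has five steps.

1. Define $x^\pi(a,s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(a_t=a,s_t=s)$, and show that $(1-\gamma)V^\pi_\mu=\sum_{a,s}x^\pi(a,s)R(a,s)$.
2. Show that every $x=x^\pi$, with state marginal $m$, satisfies the flow equations $m=(1-\gamma)\mu+\gamma\sum_{a,s}x(a,s)P(a,s)$. Deduce the same for $x=(1-\lambda)x^{\pi_0}+\lambda x^{\pi_1}$.
3. For this $x$, set $\pi(a,s)=x(a,s)/m(s)$ wherever $m(s)>0$.
4. Check that $m$ and the marginal of $x^\pi$ both solve $m=(1-\gamma)\mu+\gamma P_\pi m$, where $P_\pi$ is the column-stochastic transition matrix of $\pi$. Prove that the solution is unique, by contraction or a Neumann series.
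5. Conclude that $x^\pi=x$, and return to values through step 1.

Step 3 is our (3). Eq (4) shifts a time index as step 2 does, but only for the single function $V^\pi$. Because this function satisfies (2), that one shift finishes the proof. The identification of $x^\pi$ in steps 4 and 5 is never made.

For restricted policy classes, the conclusion of step 5 can be false while (4) still applies.

**Example 2** *Let $\mathcal S=\{1,2,3\}$ and $\mathcal A=\{0,1\}$, with $\mu$ and all transitions uniform. Let $R(a,s)=\phi(a,s)=a\,\mathbf u_s$, where $\mathbf u_1=(1,0)$, $\mathbf u_2=(0,1)$ and $\mathbf u_3=(1,1)$.*

Here $Q^\pi-\phi$ is constant for each $\pi$, so the log-linear policies have a convex value range by Prop 3. Their occupation measures are $x^\pi(a,s)=\pi(a,s)/3$, and their odds $o_s=\pi(1,s)/\pi(0,s)$ are exactly the positive triples with $o_3=o_1o_2$. The probabilities $(\frac12,\frac12,\frac12)$ and $(\frac34,\frac34,\frac9{10})$ of taking action 1 both satisfy this relation. Their midpoint has odds $(\frac53,\frac53,\frac73)$ and does not. So the occupation measures of this class form a non-convex set.
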